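\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\I}{\mathbb I}
\newcommand{\J}{\mathbb J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\CC}{\mathscr C}
\newcommand{\WW}{\mathscr W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fit}{\theta_N^\circ}
\newcommand{\mean}{\tilde\theta_N}
\allowdisplaybreaks

\title{Data assimilation for rough $2D$ Navier--Stokes flows:\\ The sharp Sobolev threshold in the Bernstein--von Mises theorem}
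\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth the true initial condition has to be for the functional Bernstein--von Mises theorem to hold in Bayesian data assimilation with the periodic two-dimensional Navier--Stokes equations. The prior is Gaussian with covariance $N^{-2\gamma}A^{-\alpha}$, where $A$ is the Stokes operator, and the truth has Sobolev regularity $s$. For every $s>0$, the posterior fluctuations of the trajectory are shown to be asymptotically Gaussian in supremum norm. With $\kappa=(\alpha+1)/(1-2\gamma)$, they are correctly centred if $s>\max\{\kappa/3-1,\kappa/2-2\}$. Below this threshold, $\sqrt N$-consistency and coverage of credible bands fail on a dense set of initial conditions. The two branches of the threshold come from a cubic and a quadratic interaction in the initial layer of the flow. In particular, the fixed prior $\cN(0,A^{-\alpha})$, $\alpha>1$, gives asymptotically exact credible bands for all initial conditions of positive regularity if and only if $\alpha\le2$.
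\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Bayesian data assimilation for a flow with rough initial state}

The initial state of a fluid is rarely known, and a forecast has to be built from noisy measurements taken while the flow evolves. The Bayesian approach models the initial state by a Gaussian random field and conditions the resulting random trajectory on the data. Viscosity makes the flow smooth at every positive time, but its initial state may be much rougher than the prior expects. This article asks when the unresolved small scales of the initial state invalidate posterior inference on later states.

Let $\Omega=\R^2/\mathbb Z^2$. Let $H^0$ be the space of square integrable, divergence-free vector fields on $\Omega$ with mean zero, and let $P$ be the orthogonal projector onto it. Put $A=-P\Delta$ and $B[v,w]=P[(v\cdot\nabla)w]$. The operator $A$ has an orthonormal basis $(e_j)$ of real trigonometric eigenfunctions, with eigenvalues $\lambda_j\asymp j$. It generates the Sobolev scale $H^a$, $a\in\R$, with norms $\|v\|_a=\|A^{a/2}v\|_{L^2}$. We fix a viscosity $\nu>0$ and a force $f\in H^\infty=\bigcap_aH^a$, and write $u_\theta$ for the solution of
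\begin{equation}\label{NS}
\partial_tu+\nu Au+B[u,u]=f,\qquad u(0)=\theta .
\end{equation}
The data $Z^{(N)}=(Y_i,X_i)_{i=1}^N$, with law $P_\theta$, are
\begin{equation}\label{model}
Y_i=u_\theta(X_i)+\varepsilon_i .
\end{equation}
Here the $X_i=(t_i,\omega_i)$ are uniform on $[0,T]\times\Omega$, the $\varepsilon_i$ are standard normal in $\R^2$, and all these variables are independent. Throughout, the prior is
\begin{equation}\label{prior}
\Pi=\cN(0,\rho_N^2A^{-\alpha}),\qquad \rho_N=N^{-\gamma},\qquad \alpha>1,\quad 0\le\gamma<1/4 .
\end{equation}
Its draws lie in $H^a\cap C(\Omega)^2$ for $a<\alpha-1$. The choice $\gamma=0$ gives the fixed priors of \citet{CDRS}, and $\gamma=1/(2\alpha+2)$ gives the rescaled priors of \citet{NT} and \citet{KN}. The posterior and its mean are
\[
d\Pi(\theta|Z^{(N)})\propto e^{\ell_N(\theta)}d\Pi(\theta),\qquad
\ell_N(\theta)=-\frac12\sum_{i=1}^N|Y_i-u_\theta(X_i)|^2,\qquad \mean=E^\Pi[\theta|Z^{(N)}].
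\]
The prior enters our results through
\begin{equation}\label{kappa}
\kappa=\frac{\alpha+1}{1-2\gamma}\in(2,2\alpha+2),\qquad \Lambda=N^{1/\kappa},\qquad \tau_N=\frac1{N\rho_N^2}=\Lambda^{-\alpha-1}.
\end{equation}
Roughly, the data dominate the prior on the eigenvalues below $\Lambda$.

\subsection{Main contributions}

Posterior consistency in this model is due to \citet{NT}. \citet{N24} proved Bernstein--von Mises (BvM) theorems for the trajectories of parabolic systems, building on \citet{CN13,CN14}, and \citet{KN} established such a theorem for \eqref{NS}. Their Theorem 1.1, which is the closest result to ours, gives the limits \eqref{shape} and \eqref{centre} below for $\theta_0\in H^\infty$, $\alpha>12$ and $\gamma=1/(2\alpha+2)$. They remark that $\theta_0\in H^\alpha$ would suffice. Later work treats contraction under other error models \citep{SS,J26} and BvM theorems for other PDEs \citep{MMV,GW}. In linear conjugate models it is well understood that oversmoothing can destroy coverage \citep{KVZ}. We are not aware of an earlier result that locates this transition for the Navier--Stokes flow.

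To describe the limit, let $\I_\theta h$ be the solution $U$ of the linearised equation
\begin{equation}\label{lin}
\partial_tU+\nu AU+B[u_\theta,U]+B[U,u_\theta]=0,\qquad U(0)=h .
\end{equation}
Let $\I_\theta^*$ be the adjoint of $\I_\theta$ for the inner product $\ip vw_T=T^{-1}\int_0^T\ip{v(t)}{w(t)}_{L^2}dt$, and let $\cI_\theta=\I_\theta^*\I_\theta$ be the information operator. Fix $0<t_{\min}<t_{\max}<\infty$, and equip
\[
\CC=C([t_{\min},t_{\max}],C(\Omega)^2)
\]
with the supremum norm. We show that if $\theta_0\in H^s$ for some $s>0$, then $\cN_{\theta_0}=\cN(0,\cI_{\theta_0}^{-1})$ is a Gaussian measure on $H^{-2-s}$, and $\I_{\theta_0}$ extends continuously to a map from this space into $\CC$. Let $\mu$ be the image of $\cN_{\theta_0}$ under this map. For smooth $\theta_0$ it is the limit law of \citet{KN}. Let $\mu_N$ be the posterior law in $\CC$ of $\sqrt N(u_\theta-u_{\mean})$, and let $\WW_{1,X}$ denote the $1$-Wasserstein distance on a normed space $X$.

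\begin{theorem}\label{main}
Consider the prior \eqref{prior}, let $s>0$, and put
\[
s_*=\max\Big\{\frac\kappa3-1,\ \frac\kappa2-2\Big\}.
\]
\begin{enumerate}
\item[(a)] For every $\theta_0\in H^s$,
\begin{equation}\label{shape}
\WW_{1,\CC}(\mu_N,\mu)\to0\quad\text{in $P_{\theta_0}$-probability.}
\end{equation}
\item[(b)] If $s>s_*$, or if $s=s_*\ne1$, then for every $\theta_0\in H^s$,
\begin{equation}\label{centre}
\sqrt N(u_{\mean}-u_{\theta_0})\to\mu\quad\text{in distribution in $\CC$.}
\end{equation}
\item[(c)] If $s<s_*$, there is a dense set of $\theta_0\in H^s$, residual when $s\neq1$, for which $\sqrt N\|u_{\mean}-u_{\theta_0}\|_\CC\to\infty$ in $P_{\theta_0}$-probability along a subsequence.
\end{enumerate}
\end{theorem}

For the two standard scalings the threshold is
\[
s_*=\max\Big\{\frac{\alpha^2-\alpha+1}{3\alpha},\frac{(\alpha-1)^2}{2\alpha}\Big\}\quad\Big(\gamma=\frac1{2\alpha+2}\Big),\qquad
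s_*=\max\Big\{\frac{\alpha-2}3,\frac{\alpha-3}2\Big\}\quad(\gamma=0).
\]
Thus fewer than $\alpha/2$ derivatives are needed for the prior of \citet{KN}. For a fixed prior with $1<\alpha\le2$ any positive regularity suffices, so that $\theta_0$ may be unbounded and have infinite enstrophy. We do not treat $s=0$, and we do not decide \eqref{centre} in the single case $s=s_*=1$.

Parts (b) and (c) rest on a deterministic result. The posterior turns out to be centred, up to sampling noise, at the critical point $\fit$ near $\theta_0$ of the functional $\|u_\theta-u_{\theta_0}\|_T^2+\tau_N\|\theta\|_\alpha^2$; see Proposition \ref{fitprop}. The next theorem gives the exact exponent of the resulting forecast bias.

\begin{theorem}\label{bias}
Let $s>0$, $s\ne1$, and suppose that $q=q(s)=\min\{3(s+1)/2,\ s+2\}$ is smaller than $\alpha+1$.
\begin{enumerate}
\item[(a)] For every $\theta_0\in H^s$, $\|u_{\fit}-u_{\theta_0}\|_\CC=o(N^{-q/\kappa})$.
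\item[(b)] For all $\theta_0$ in a residual subset of $H^s$, $\limsup_N(\log N)^4N^{q/\kappa}\|u_{\fit}-u_{\theta_0}\|_\CC=\infty$.
\end{enumerate}
\end{theorem}

The usual treatment of a second-order remainder bounds it by the squared prediction error $\|u_{\fit}-u_{\theta_0}\|_T^2$, which corresponds to the exponent $s+1$. Theorem \ref{bias} gains more, for the following reason. The unresolved scales exert a Reynolds stress on the flow only during a time of order $1/\Lambda$. To leading order this is indistinguishable from a change of the initial condition, and the posterior absorbs it. In the proof, this appears as the vanishing at $t=0$ of an adjoint state. What remains is a quadratic interaction if $s>1$ and a larger, cubic one if $s<1$.

For $0<\varsigma<1$, let $C_N$ be the smallest closed ball of $\CC$ centred at $u_{\mean}$ with posterior probability at least $1-\varsigma$, and let $R_N$ be its radius.

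\begin{corollary}\label{bands}
If $\theta_0\in H^s$ for some $s>0$, then $\sqrt NR_N$ converges in probability to a positive constant. In case (b) of Theorem \ref{main}, $P_{\theta_0}(u_{\theta_0}\in C_N)\to1-\varsigma$. For the initial conditions in (c), $\liminf_NP_{\theta_0}(u_{\theta_0}\in C_N)=0$. Hence the bands are asymptotically exact for all $\theta_0\in\bigcup_{s>0}H^s$ if and only if $\kappa\le3$.
\end{corollary}

Several tools in the proofs are borrowed. The inversion of $\cI_\theta$ by comparison with the heat equation follows \citet{N24} and \citet{KN}. The Gaussian transport inequality in Lemma \ref{transport} is a variant of Theorem 3.2 in \citet{FU}. Stein's method with a smooth localisation was used for scalar BvM theorems by \citet{R26}, and Gaussian approximations with penalised covariance appear in \citet{SP}. Category arguments in Bayesian asymptotics go back to \citet{F65}. The main new steps are the localisation of the posterior in Section \ref{sec:loc}, where no a priori bound on $\theta$ is available, and the analysis of the bias in Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:fb}.

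\subsection{Notation and preliminaries}

We write $\ip\cdot\cdot$ for the $L^2(\Omega)$ pairing and $\|\cdot\|_\infty$ for the supremum norm. For scalar and tensor fields, $\|\cdot\|_a$ is the usual inhomogeneous Sobolev norm. We use the standard inequalities
\begin{align}
\|vw\|_a&\lesssim\|v\|_c\|w\|_a&&(c>1,\ |a|\le c),\label{mult}\\
\|vw\|_a&\lesssim\|v\|_\infty\|w\|_a+\|v\|_a\|w\|_\infty&&(a\ge0),\label{tame}\\
\|v\|_\infty&\lesssim\|v\|_a^d\|v\|_c^{1-d}&&(a<1<c,\ da+(1-d)c=1).\label{agmon}
\end{align}
Let $S_t=e^{-\nu tA}$, and let $Sv$ be the trajectory $t\mapsto S_tv$. Unless stated otherwise, time runs over $[0,\bar T]$ with $\bar T=\max(T,t_{\max})$, and $L^pH^a=L^p([0,\bar T],H^a)$. Define Hilbert spaces
\[
E^a=\{v\in L^2H^{a+1}:\partial_tv\in L^2H^{a-1}\}\subset C([0,\bar T],H^a),\qquad W^a=\{v\in E^a:tv\in E^{a+2}\}.
\]
By interpolation and \eqref{agmon},
\begin{align}
\|v\|_{L^{2/d}H^{a+d}}+\sup_tt^{-d/2}\|v(t)-v(0)\|_{a-d}&\lesssim\|v\|_{E^a}&&(0\le d\le1),\label{E}\\
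\|t^{d/2}v\|_{L^2H^{a+1+d}}+\|t^{d/2}v\|_{L^\infty H^{a+d}}&\lesssim\|v\|_{W^a}&&(0\le d\le2),\label{W}\\
\|v(t)\|_\infty&\lesssim t^{(a-1)/2}\|v\|_{W^a}&&(0<a<1).\label{eval}
\end{align}
Implicit constants never depend on $N$, which is taken large. The symbols $o_P$ and $O_P$ refer to $P_{\theta_0}$.

\section{Functional Bernstein--von Mises theorem}

We first localise the posterior, invert the information operator and prove the Gaussian approximation around $\fit$. We then study the bias. The PDE estimates are collected in Sections \ref{sec:NS} and \ref{sec:linear}, which do not depend on the present section.

\subsection{Early observations and posterior contraction}\label{sec:loc}

In this subsection and in Section \ref{sec:limit} we may decrease $s$, and we assume $0<s\le\min(1,\alpha-1)/2$. Since $\kappa>2$, we can fix $\delta>0$ such that
\begin{equation}\label{delta}
\Lambda\le N^{1/2-4\delta},\qquad\Lambda^{-s}\le N^{-7\delta}.
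\end{equation}
Put $M_N=N^{1-6\delta}/\Lambda$, so that $M_N\ge N^{2\delta}\Lambda$. Let $v^<$ be the projection of $v$ onto the eigenvalues $\lambda_j\le\Lambda$, and let $v^>=v-v^<$. On the separable Banach space $\BB=H^s\cap C(\Omega)^2$, which carries the prior, define
\[
\|v\|_*=\inf_{v=v_1+v_2}\big\{\|v_1\|_0+\Lambda^{-\alpha/2}\|v_1\|_\alpha+\|v_2\|_\infty+\|v_2\|_s\big\},\qquad
d_N(\theta)=\|\theta^<-\theta_0^<\|_0+\|\theta^>\|_* .
\]
By \eqref{agmon} and interpolation,
\begin{equation}\label{star}
\|v\|_\infty\lesssim\Lambda^{1/2}\|v\|_*,\qquad\|v\|_r\lesssim\Lambda^{r/2}\|v\|_*\quad(0\le r\le s),\qquad\|v^<\|_*\le2\|v^<\|_0 .
\end{equation}

Over a sufficiently short time, even a large initial condition barely moves, so the earliest measurements observe $\theta^<$ almost directly. Let $\mathcal T_N$ be the set of numbers $b=2^{-j}$ in $[N^{\delta-1}\Lambda,1/\Lambda]$. It has $O(\log N)$ elements. For a space-time field $v$ put
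\[
|v|_b^2=\frac T{Nb}\sum_{i:t_i\le b}|v(X_i)|^2 .
\]
Spatial fields are regarded as constant in time.

\begin{lemma}\label{early}
There are events $\mathcal D_N$, depending only on the design and of probability tending to one, on which the following hold uniformly in $b\in\mathcal T_N$.
\begin{enumerate}
\item[(i)] $|u_{\theta_0}-\theta_0^<|_b\le N^{-2\delta}$.
\item[(ii)] If $v=v^<$, then $\frac12\|v\|_0\le|v|_b\lesssim\|v\|_0$.
\item[(iii)] If $\theta,h\in\BB$ and $b\max(\Lambda,\|\theta\|_\infty^2)\lesssim N^{-4\delta}$, then
\[
|u_\theta-\theta^<|_b\lesssim N^{-2\delta}(1+\|\theta\|_*)+\|\theta^>\|_*,\qquad|\I_\theta h|_b\lesssim\|h\|_* .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition \ref{flow} and \eqref{E},
\[
E|u_{\theta_0}-\theta_0^<|_b^2=\frac1b\int_0^b\|u_{\theta_0}(t)-\theta_0^<\|_0^2dt\lesssim\Lambda^{-s}.
\]
Markov's inequality, \eqref{delta} and a union bound give (i).

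Split $\Omega$ into $J^2$ equal squares $\square$, with $J=\lceil N^{\delta/4}\Lambda^{1/2}\rceil$, and let $n_b=\frac T{Nb}\sum_{t_i\le b}\delta_{\omega_i}$. The expected number of design points in $[0,b]\times\square$ is $\gtrsim N^{\delta/2}$. By Chernoff's bound we may include in $\mathcal D_N$ the requirement that $\frac12\le J^2n_b(\square)\le2$ for all $b$ and $\square$. Fix $1<a<\min(2,\alpha)$. Rescaling the Sobolev embedding on the unit square and summing over the squares gives
\begin{equation}\label{sampling}
J^{-2}\sum_\square\sup_\square|v|^2\lesssim\|v\|_0^2+J^{-2a}\|v\|_a^2\le\|v\|_0^2+\Lambda^{-a}\|v\|_a^2 .
\end{equation}
This proves the upper bound in (ii). Applied to $\nabla v$, it shows that the root mean square of the oscillations of $v=v^<$ over the squares is $\lesssim J^{-1}\Lambda^{1/2}\|v\|_0=o(\|v\|_0)$. The lower bound follows.

For (iii), consider the seminorm
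\[
[v]=\sup_{y\in\Omega}\Big\|\sup_{t\le b}|v(t,\cdot-y)|\Big\|_{L^2(n_b)} .
\]
It is monotone in $|v|$ and invariant under spatial translations, and $|v|_b\le[v]\le\sqrt2\|v\|_\infty$. Let $d=\min(1,(\alpha-a)/2)$. From $\sup_{t\le b}|S_tv-v|\le\nu\int_0^b|AS_tv|dt$ and \eqref{sampling} we obtain
\[
[Sv-v]\lesssim\int_0^b\|(1+A/\Lambda)^{a/2}AS_tv\|_0\,dt\lesssim(b\Lambda)^d\|(1+A/\Lambda)^{\alpha/2}v\|_0 .
\]
We use this for $v_1$ and the maximum principle for $v_2$ in the definition of $\|v\|_*$. Together with the first inequality applied to $v^<$, this gives
\begin{equation}\label{heatstar}
[Sv]\lesssim\|v\|_*,\qquad[Sv^<-v^<]\lesssim b\Lambda\|v^<\|_0 .
\end{equation}

The operator $S_tP\operatorname{div}$ is convolution with a kernel $\mathsf K_t$ such that $\|\mathsf K_t\|_{L^1}\lesssim t^{-1/2}$. Indeed, $\mathsf K_t$ is the periodisation of a kernel on $\R^2$ bounded by $C(\sqrt t+|x|)^{-3}$; see \citet{KT}. By Minkowski's inequality, the operator $F\mapsto\int_0^t\mathsf K_{t-t'}*F(t')dt'$ has norm $O(\sqrt b)$, both for $[\cdot]$ and for the supremum norm on $[0,b]\times\Omega$. Since $\sqrt b(1+\|\theta\|_\infty)\lesssim N^{-2\delta}$, Picard iteration gives bounded mild solutions of \eqref{NS} and \eqref{lin} on $[0,b]$, the first of size $O(1+\|\theta\|_\infty)$. They lie in $E^0$, so by uniqueness they equal $u_\theta$ and $\I_\theta h$. Duhamel's formula now yields
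\[
[u_\theta-S\theta]\lesssim N^{-2\delta}[u_\theta]+b,\qquad[\I_\theta h-Sh]\lesssim N^{-2\delta}[\I_\theta h].
\]
Absorbing the small terms and using \eqref{heatstar} proves (iii).
\end{proof}

\begin{theorem}\label{contraction}
There is $c>0$ such that
\[
E^\Pi\big[(1+\|\theta\|_s^2)\,1\{d_N(\theta)>2N^{-\delta}\}\,\big|\,Z^{(N)}\big]=O_P(e^{-cM_N}).
\]
\end{theorem}

\begin{proof}
We follow the usual scheme of prior mass, sieve and test \citep{GV}. The test uses a time window adapted to the size of the alternative.

\emph{Prior mass.} Let
\[
\mathcal B=\{\|\theta^<-\theta_0^<\|_0\le1/N,\ \|\theta^>\|_{-1}^2\le C\Lambda/N,\ \|\theta^>\|_s\le1\}.
\]
Under the prior, $E\|\theta^>\|_{-1}^2\lesssim\rho_N^2\Lambda^{-\alpha}=\Lambda/N$ and $E\|\theta^>\|_s^2\to0$. So the last two conditions hold with probability at least $1/2$ if $C$ is large. The independent vector $\theta^<$ has $O(\Lambda)$ coordinates, each of variance at most one, and $\rho_N^{-2}\|\theta_0^<\|_\alpha^2\lesssim N\Lambda^{-1-s}$. The Cameron--Martin formula therefore gives
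\[
-\log\Pi(\mathcal B)\lesssim\Lambda\log N+N\Lambda^{-1-s}=o(M_N).
\]
By \eqref{difference} and Proposition \ref{linear}(iii), uniformly on $\mathcal B$,
\[
N\|u_\theta-u_{\theta_0}\|_T^2\lesssim N\|\theta-\theta_0\|_{-1}^2=o(M_N),
\]
and hence $E_{\theta_0}|\ell_N(\theta)-\ell_N(\theta_0)|=o(M_N)$. By the inequalities of Jensen and Markov,
\begin{equation}\label{evidence}
\log\int e^{\ell_N(\theta)-\ell_N(\theta_0)}d\Pi(\theta)\ge-o_P(M_N).
\end{equation}

\emph{Sieve.} Let $\mathcal S=\{\|\theta^>\|_*\le N^{-2\delta},\ \|\theta\|_\infty^2\le M_N\}$. For $p>2/s$, the Sobolev embedding and the equivalence of Gaussian moments give
\[
E\|\theta^>\|_*\lesssim E\|A^{s/2}\theta^>\|_{L^p}\lesssim\Lambda^{-(\alpha-1-s)/2}\le N^{-3\delta}.
\]
Likewise $E\|\theta\|_\infty\lesssim1$. On the Cameron--Martin unit ball $\{\|h\|_\alpha\le\rho_N\}$ we have $\|h^>\|_*\le2(\Lambda/N)^{1/2}$ and $\|h\|_\infty\lesssim1$. Gaussian concentration yields $\Pi(\mathcal S^c)\le2e^{-cM_N}$.

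\emph{Test.} Let $\mathcal A_N$ be the part of $\mathcal D_N$ on which, for all $b\in\mathcal T_N$ and all $v=v^<\ne0$,
\[
\mathsf t_{b,v}:=\frac{\sum_{t_i\le b}(Y_i-u_{\theta_0}(X_i))\cdot v(\omega_i)}{(Nb/T)^{1/2}|v|_b}\le\Lambda^{1/2}\log N .
\]
Under $P_{\theta_0}$ and given the design, $\sup_v\mathsf t_{b,v}^2$ is chi-squared with $O(\Lambda)$ degrees of freedom. So $P_{\theta_0}(\mathcal A_N)\to1$ by Markov's inequality and a union bound.

Now let $\theta\in\mathcal S$ satisfy $d_N(\theta)>2N^{-\delta}$. Put $v=\theta^<-\theta_0^<$ and $R=\|v\|_0>N^{-\delta}$. Let $b$ be the largest power of two not exceeding $N^{-4\delta}/\max(\Lambda,\|\theta\|_\infty^2)$. Then $b\ge N^{-4\delta}/(2M_N)$, so $b\in\mathcal T_N$. By \eqref{star}, $\|\theta\|_*\lesssim1+R$ and $\|\theta\|_\infty^2\lesssim\Lambda(1+R)^2$. Hence
\[
NbR^2\gtrsim\frac{N^{1-4\delta}R^2}{\Lambda(1+R)^2}\gtrsim M_N .
\]
On $\mathcal D_N$, Lemma \ref{early} gives $|v|_b\ge R/2$ and $|u_\theta-u_{\theta_0}-v|_b\lesssim N^{-2\delta}(1+R)\lesssim N^{-\delta}R$. Under $P_\theta$ and given such a design, $\mathsf t_{b,v}$ is therefore normal with variance one and mean at least $(Nb/T)^{1/2}R/4\gtrsim M_N^{1/2}$. Since $\Lambda\log^2N=o(M_N)$, we get $P_\theta(\mathcal A_N)\le e^{-cM_N}$.

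Finally, by Fubini's theorem and the Cauchy--Schwarz inequality,
\begin{multline*}
E_{\theta_0}\Big[1_{\mathcal A_N}\int_{d_N>2N^{-\delta}}(1+\|\theta\|_s^2)e^{\ell_N(\theta)-\ell_N(\theta_0)}d\Pi\Big]\\
=\int_{d_N>2N^{-\delta}}(1+\|\theta\|_s^2)P_\theta(\mathcal A_N)\,d\Pi\lesssim e^{-cM_N/2}.
\end{multline*}
Together with \eqref{evidence} this proves the theorem.
\end{proof}

\subsection{Inverting the information operator at a rough state}

\begin{theorem}\label{info}
Let $\theta\in H^s$, $s>0$, and write $\cI=\cI_\theta$ and $Q_N=\cI+\tau_NA^\alpha$.
\begin{enumerate}
\item[(i)] For $-s-2\le a\le s$, the operator $\cI:H^a\to H^{a+2}$ is an isomorphism, and $\mathcal K=\cI-(2\nu TA)^{-1}$ is compact between these spaces. Moreover $\ip{\cI h}h\asymp\|h\|_{-1}^2$.
\item[(ii)] We have $\|Q_N^{-1}\psi\|_s+\tau_N\|Q_N^{-1}\psi\|_{s+2+2\alpha}\lesssim\|\psi\|_{s+2}$. As operators $H^{s+2}\to H^s$, and as operators $H^{-s}\to H^{-s-2}$, the $Q_N^{-1}$ are uniformly bounded and converge strongly to $\cI^{-1}$.
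\end{enumerate}
\end{theorem}

\begin{proof}
We have $S^*S=(2\nu TA)^{-1}(1-S_{2T})$ and $\cI-S^*S=(\I_\theta-S)^*\I_\theta+S^*(\I_\theta-S)$. So $\mathcal K$ is compact by Proposition \ref{linear}(iii), and $\cI$ is Fredholm of index zero. If $h\in H^{-1}$ and $\cI h=0$, then $\|\I_\theta h\|_T=0$, and $h=0$ by continuity at $t=0$. This proves invertibility for $a\ge-1$, and the other cases follow by symmetry. Finally, a nonnegative symmetric isomorphism $H^{-1}\to H^1$ is coercive.

By the Lax--Milgram theorem, $Q_N:H^\alpha\to H^{-\alpha}$ is invertible. Let $h=Q_N^{-1}\psi$ with $\psi\in H^{s+2}$. Coercivity gives $\|h\|_{-1}\lesssim\|\psi\|_1$. Repeated use of $\tau_NA^\alpha h=\psi-\cI h$ shows that $h\in H^{s+2+2\alpha}$. From $((2\nu TA)^{-1}+\tau_NA^\alpha)h=\psi-\mathcal Kh$ we get
\[
\|h\|_s+\tau_N\|h\|_{s+2+2\alpha}\lesssim\|\psi\|_{s+2}+\|\mathcal Kh\|_{s+2}.
\]
By compactness, $\|\mathcal Kh\|_{s+2}\le\eta\|h\|_s+C_\eta\|h\|_{-1}$ for every $\eta>0$. This proves the estimate, and the bound on $H^{-s}$ is its dual. For $k\in H^\infty$ we have $Q_N^{-1}\cI k-k=-\tau_NQ_N^{-1}A^\alpha k\to0$ in $H^s$. Strong convergence follows by density.
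\end{proof}

Put $\Gamma(\theta;\theta_0)=\I_\theta^*(u_\theta-u_{\theta_0})$, the gradient in $\theta$ of $\frac12\|u_\theta-u_{\theta_0}\|_T^2$. By Propositions \ref{flow} and \ref{linear}, $\Gamma$ is a smooth map $H^s\times H^s\to H^{s+2}$. Its derivative $D\Gamma$ in $\theta$ is symmetric, being a Hessian, and equals $\cI_{\theta_0}$ at $\theta=\theta_0$. The centring $\fit$ is defined by
\begin{equation}\label{fiteq}
\Gamma(\fit;\theta_0)+\tau_NA^\alpha\fit=0 .
\end{equation}

\begin{proposition}\label{fitprop}
Let $\bar\theta\in H^s$, $s>0$. There are $0<\eta'<\eta$ and $N_0$ such that, for $N\ge N_0$ and $\|\theta_0-\bar\theta\|_s\le\eta'$, equation \eqref{fiteq} has exactly one solution with $\|\fit-\bar\theta\|_s\le\eta$. It lies in $H^{s+2+2\alpha}$. In the norm of $H^s$, it depends continuously on $\theta_0$ and tends to $\theta_0$ as $N\to\infty$.
\end{proposition}

\begin{proof}
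Take $\cI$ and $Q_N$ at $\bar\theta$. Then \eqref{fiteq} says that $\fit$ is a fixed point of $\theta\mapsto Q_N^{-1}(\cI\theta-\Gamma(\theta;\theta_0))$. By Theorem \ref{info}, there is $\eta>0$ such that this map is $\frac12$-Lipschitz in $H^s$, for all $N$, when $\theta$ and $\theta_0$ are within $\eta$ of $\bar\theta$. It moves $\bar\theta$ by at most
\[
\|Q_N^{-1}\cI\bar\theta-\bar\theta\|_s+C\|\theta_0-\bar\theta\|_s\le o(1)+C\eta' .
\]
The contraction principle gives existence, uniqueness and continuity. The same construction with $\bar\theta=\theta_0$ gives solutions that tend to $\theta_0$. By uniqueness they agree with the previous ones for large $N$.
\end{proof}

In particular, for large $N$ the point $\fit$ depends neither on $\bar\theta$ nor on the admissible value of $s$ used to construct it.

\subsection{The limit process and convergence in function space}\label{sec:limit}

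By Theorem \ref{info}, $\ip{\cI_{\theta_0}^{-1}e_j}{e_j}\asymp\lambda_j$. Hence $\cN_{\theta_0}$ is a Gaussian measure on $H^{-\sigma}$ exactly when $\sum_j\lambda_j^{1-\sigma}<\infty$, that is, when $\sigma>2$. We prove convergence in all of these spaces. The corresponding result of \citet{KN} has $\sigma>9$.

\begin{theorem}\label{weak}
Let $\theta_0\in H^s$ for some $s>0$, and let $\sigma>2$. Then
\[
\WW_{1,H^{-\sigma}}\big(\operatorname{Law}(\sqrt N(\theta-\mean)\,|\,Z^{(N)}),\ \cN_{\theta_0}\big)=o_P(1),
\]
and $\sqrt N(\mean-\fit)\to\cN_{\theta_0}$ in distribution in $H^{-\sigma}$.
\end{theorem}

In this subsection $\cI$ and $Q_N$ are taken at $\theta_0$, and $\Gamma=\Gamma(\cdot\,;\theta_0)$.

\begin{lemma}\label{transport}
Let $\cG$ be a Gaussian measure on $\BB$ with covariance $Q_N^{-1}$, and let $\varrho$ be a bounded Lipschitz probability density with respect to $\cG$. Then
\[
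\WW_{1,H^{-\sigma}}(\varrho\,\cG,\cG)\le\int\sup_{\|\psi\|_\sigma\le1}|D\varrho(V)[Q_N^{-1}\psi]|\,d\cG(V).
\]
\end{lemma}

\begin{proof}
Let $F$ be $1$-Lipschitz on $H^{-\sigma}$. Let $\mathcal H$ be the Cameron--Martin space of $\cG$, and $(\mathsf P_t)$ its Ornstein--Uhlenbeck semigroup. Lipschitz functions belong to the Gaussian Sobolev space and are almost everywhere differentiable along $\mathcal H$ \citep[Chapter 5]{B98}. Gaussian integration by parts gives
\[
\int F\varrho\,d\cG-\int F\,d\cG=\int_0^\infty\!\!\int\ip{\nabla\mathsf P_tF}{\nabla\varrho}_{\mathcal H}\,d\cG\,dt .
\]
By Mehler's formula, $\mathsf P_tF$ is $e^{-t}$-Lipschitz for $\|\cdot\|_{-\sigma}$. So at almost every point $\nabla\mathsf P_tF=Q_N^{-1}\psi$ for some $\psi$ with $\|\psi\|_\sigma\le e^{-t}$. Integrate in $t$.
\end{proof}

We also use the intrinsic-dimension Bernstein inequality of \citet{M17}, in the form of Theorem 7.3.1 in \citet{T15}. Let $O_i$ be independent centred symmetric matrices with $\|O_i\|\le L$ and $\sum_iEO_i^2\preceq\Sigma$. Then, for $x\ge\|\Sigma\|^{1/2}+L/3$,
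\begin{equation}\label{bernstein}
\Pr\Big(\Big\|\sum_iO_i\Big\|>x\Big)\le8\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{x^2/2}{\|\Sigma\|+Lx/3}\Big).
\end{equation}
By finite-dimensional compression, this extends to operators on a separable Hilbert space when $\Sigma$ has finite trace.

\begin{proof}[Proof of Theorem \ref{weak}]
It is enough to treat $\sigma=2+r$ with $0<r\le\delta$. Note that $\delta<s$ by \eqref{delta}. We apply Theorem \ref{info} and the PDE estimates with $r$ in place of $s$. On $\Theta_N=\{d_N\le3N^{-\delta}\}$, \eqref{delta} and \eqref{star} give
\begin{equation}\label{local}
\|\theta-\theta_0\|_r\lesssim N^{-\delta/2},\qquad\|\theta\|_*\lesssim1,\qquad\|\theta\|_\infty^2\lesssim\Lambda .
\end{equation}

\emph{Step 1: a reference Gaussian.} Put $\zeta_N(v)=N^{-1/2}\sum_i\varepsilon_i\cdot v(X_i)$. By \eqref{eval} and the integrability of $t^{r-1}$, this is a normalised sum of i.i.d.\ centred, square integrable elements of the dual of $W^r$. Thus $\|\zeta_N\|_{(W^r)^*}=O_P(1)$. By the central limit theorem in Hilbert space, $\xi_N=\zeta_N\circ\I_{\theta_0}$ converges in distribution in $H^{-r}$ to $\cN(0,\cI)$. Theorem \ref{info}(ii) then gives
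\begin{equation}\label{gauss}
Q_N^{-1}\xi_N\to\cN_{\theta_0}\ \text{in distribution in }H^{-\sigma},\qquad
\WW_{1,H^{-\sigma}}(\cN(0,Q_N^{-1}),\cN_{\theta_0})\to0 .
\end{equation}
For the second limit, couple the two laws by adding an independent Gaussian with covariance $\cI^{-1}-Q_N^{-1}\succeq0$. Its second moment $\sum_j\lambda_j^{-\sigma}\ip{(\cI^{-1}-Q_N^{-1})e_j}{e_j}$ tends to zero by dominated convergence.

Let $V=\sqrt N(\theta-\fit)$ and $\cG_N=\cN(Q_N^{-1}\xi_N,Q_N^{-1})$. With respect to $\cN(0,(\tau_NA^\alpha)^{-1})$, the measure $\cG_N$ has density proportional to $\exp(\ip{\xi_N}V-\frac12\ip{\cI V}V)$. By \eqref{fiteq}, the prior law of $V$ has density proportional to $\exp(\sqrt N\ip{\Gamma(\fit)}V)$ with respect to the same measure. Hence the posterior law $\pi$ of $V$ is proportional to $e^R\cG_N$, where
\[
R(V)=\ell_N(\theta)+\sqrt N\ip{\Gamma(\fit)}V-\ip{\xi_N}V+\tfrac12\ip{\cI V}V .
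\]

\emph{Step 2: the gradient of $R$.} We claim that there is $\eta_N=o_P(1)$ such that
\begin{equation}\label{gradient}
\sup_{\|\psi\|_\sigma\le1}|DR(V)[Q_N^{-1}\psi]|\le\eta_N(1+\|V\|_{-\sigma})\qquad\text{for all }\theta\in\Theta_N .
\end{equation}
Let $h=Q_N^{-1}\psi$. By Theorem \ref{info}(ii) and interpolation,
\begin{equation}\label{hbound}
\|h\|_r+\Lambda^{-\alpha/2}\|h\|_\alpha\lesssim1 .
\end{equation}
Write $w=u_\theta-u_{\theta_0}$, $U=\I_\theta h$ and $\mathbb G_Ng=N^{-1/2}\sum_i(g(X_i)-Eg(X_i))$. Differentiation gives
\[
DR(V)[h]=\zeta_N(U-\I_{\theta_0}h)-\sqrt N\ip{\Gamma(\theta)-\Gamma(\fit)-\cI(\theta-\fit)}h-\mathbb G_N(w\cdot U).
\]
By Proposition \ref{flow} and \eqref{local},
\[
\|U\|_{W^r}\lesssim1,\qquad\|w\|_{W^r}+\|U-\I_{\theta_0}h\|_{W^r}\lesssim N^{-\delta/2}.
\]
So the first term is uniformly $o_P(1)$. By the symmetry of $D\Gamma$, the second equals
\[
-\int_0^1\big\langle V,\big(D\Gamma(\fit+x(\theta-\fit))-\cI\big)h\big\rangle\,dx .
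\]
This is $o(1)\|V\|_{-2-r}$, since $\Gamma:H^r\to H^{r+2}$ is continuously differentiable and both $\theta$ and $\fit$ tend to $\theta_0$ in $H^r$.

We split the third term at a time $b\in\mathcal T_N$ with $b\asymp N^{-1/2}$. On $\mathcal D_N$, Lemma \ref{early} applies by \eqref{delta} and \eqref{local}. It gives $|w|_b\lesssim N^{-\delta}$ and, by \eqref{hbound}, $|U|_b\lesssim1$. Therefore
\[
|\mathbb G_N(w\cdot U1_{t\le b})|\lesssim\sqrt N\,b\,\big(|w|_b|U|_b+\|w\|_{L^\infty H^0}\|U\|_{L^\infty H^0}\big)\lesssim N^{-\delta/2}.
\]
For the later times, let $G_i$ be the operator on $W^r$ that represents the form $(v,v')\mapsto1_{t_i>b}\,v(X_i)\cdot v'(X_i)$. It is nonnegative and has rank at most two. By \eqref{eval}, $\|G_i\|\lesssim t_i^{r-1}1_{t_i>b}\lesssim\sqrt N$. Since $G_i^2\preceq\|G_i\|G_i$,
\[
\ip{EG_i^2v}v_{W^r}\lesssim\int_0^Tt^{r-1}\|v(t)\|_0^2dt\lesssim\|v\|_{W^r}^2,\qquad
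\operatorname{tr}EG_i^2\lesssim\int_b^Tt^{2r-2}dt\lesssim\sqrt N .
\]
Apply \eqref{bernstein} to $O_i=G_i-EG_i$, with $\Sigma/N$ the sum of $EG_1^2$ and a rank-one orthogonal projection. We obtain $\|\sum_iO_i\|=O_P(\sqrt N\log N)$. Thus $\mathbb G_N(w\cdot U1_{t>b})=O_P(N^{-\delta/2}\log N)$ uniformly, and \eqref{gradient} follows.

\emph{Step 3: conclusion.} Let $\chi=\min\{1,(3-N^\delta d_N(\theta))_+\}$ and $\bar\pi=\chi\pi/\pi(\chi)$. By Theorem \ref{contraction}, $\pi(\chi)=1-o_P(1)$. For fixed data with all $t_i>0$, the density of $\bar\pi$ with respect to $\cG_N$ is bounded and Lipschitz on $\BB$, because $R$ is Lipschitz on bounded subsets of $H^r$. By \eqref{hbound}, the derivative of $\chi$ with respect to $V$ in the direction $h$ is $O(N^{\delta-1/2})$.

Write $\mathsf w=\WW_{1,H^{-\sigma}}(\bar\pi,\cG_N)$, which is finite. Lemma \ref{transport} and \eqref{gradient} give
\[
\mathsf w\le\eta_N\big(1+E_{\bar\pi}\|V\|_{-\sigma}\big)+o_P(1)\le\eta_N\big(1+E_{\cG_N}\|V\|_{-\sigma}+\mathsf w\big)+o_P(1).
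\]
By \eqref{gauss}, $E_{\cG_N}\|V\|_{-\sigma}=O_P(1)$, and hence $\mathsf w=o_P(1)$. Theorem \ref{contraction} also gives
\[
\WW_{1,H^{-\sigma}}(\pi,\bar\pi)\le E_\pi[(1-\chi)\|V\|_{-\sigma}]+\pi(1-\chi)E_{\bar\pi}\|V\|_{-\sigma}=o_P(1).
\]
So $\WW_{1,H^{-\sigma}}(\pi,\cG_N)=o_P(1)$. This distance dominates the distance between the means, and thus $\sqrt N(\mean-\fit)=Q_N^{-1}\xi_N+o_P(1)$ in $H^{-\sigma}$. Both assertions now follow from \eqref{gauss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Keep $\sigma=2+r$. Theorem \ref{contraction} and \eqref{local} give $\|\mean-\theta_0\|_r=o_P(1)$. We use Proposition \ref{forecast}(ii) on $\Theta_N$. On its complement we use Proposition \ref{forecast}(i) and Theorem \ref{contraction}. This gives
\begin{multline*}
\sqrt NE^\Pi\big[\|u_\theta-u_{\mean}-\I_{\theta_0}(\theta-\mean)\|_\CC\,\big|\,Z^{(N)}\big]\\
\le o_P(1)\,E^\Pi\big[\sqrt N\|\theta-\mean\|_{-\sigma}\,\big|\,Z^{(N)}\big]+o_P(1)=o_P(1).
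\end{multline*}
Since $\I_{\theta_0}:H^{-\sigma}\to\CC$ is bounded, \eqref{shape} follows from Theorem \ref{weak}. Applying Proposition \ref{forecast}(ii) to the pair $\mean,\fit$, we obtain in the same way
\begin{equation}\label{fitlimit}
\sqrt N(u_{\mean}-u_{\fit})\to\mu\quad\text{in distribution in }\CC.\qedhere
\end{equation}
\end{proof}

\subsection{An identity for the bias and proof of Theorem \ref{bias}(a)}\label{sec:upper}

From now on $s$ and $q$ are as in Theorem \ref{bias}, and
\begin{equation}\label{beta}
\beta=\min\{1,(1+s)/2\},\qquad m=s-1+2\beta=\min\{2s,s+1\}.
\end{equation}
Thus $q=s+1+\beta=(m+s+3)/2$. Let $\theta_0$ and $\vartheta$ vary in a small neighbourhood of a fixed point $\bar\theta\in H^s$. All constants below are uniform on this neighbourhood. Put
\[
u=u_\vartheta,\qquad w=u_{\theta_0}-u,\qquad\bar u=(u_{\theta_0}+u)/2,\qquad p=\I_\vartheta^*w .
\]
We use the operators $B_u$ and $\J_u$ of Section \ref{sec:linear}. By \eqref{difference}, $w=\J_{\bar u}(\theta_0-\vartheta)$. For $-s-2\le a\le s$, the operator $\I_\vartheta^*\J_{\bar u}:H^a\to H^{a+2}$ is close to $\cI_{\bar\theta}$, and so it is invertible. With Proposition \ref{linear}(iv) we get
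\begin{equation}\label{wp}
w=\J_{\bar u}(\I_\vartheta^*\J_{\bar u})^{-1}p,\qquad
\int_0^{\bar T}t^j\|w(t)\|_0^2dt\lesssim\|p\|_{1-j}^2\quad(j=0,\dots,\lfloor\beta\rfloor+1).
\end{equation}

Fix $t_*\in(0,\bar T]$ and $\phi$ with $\|\phi\|_{s+4}\le1$. Let $\Psi$ on $[0,t_*]$ and $\Xi$ on $[0,T]$ solve
\[
(-\partial_t+\nu A+B_u^*)\Psi=0,\quad\Psi(t_*)=\phi;\qquad
(-\partial_t+\nu A+B_u^*)\Xi=U/T,\quad\Xi(T)=0,
\]
where
\[
h=\cI_\vartheta^{-1}\Psi(0),\qquad U=\I_\vartheta h .
\]
Extend $\Psi$ and $\Xi$ by zero and let $\Phi=\Psi-\Xi$. None of these objects depends on $\theta_0$. Since $\Xi(0)=\cI_\vartheta h=\Psi(0)$, we have the key property
\[
\Phi(0)=0 .
\]
Let $t_1=\min(t_*,T)$. By Proposition \ref{linear} and Theorem \ref{info}, $(U,\Phi)$ is bounded in $E^s\times E^{s+2}$ on $[0,t_1]$. On $[t_1,\bar T]$ the fields $u$ and $U$ are bounded in every Sobolev norm, so $\Phi$ is bounded in $H^{s+4}$ there. Hence Proposition \ref{fb} applies on $[0,t_1]$, and its bound $\|\nabla\Phi(t)\|_\infty\lesssim t^\beta$ extends to $[0,\bar T]$.

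\begin{lemma}\label{identity}
With $\cQ(\Phi,w)=\int_0^{\bar T}\int_\Omega\nabla\Phi:w\otimes w\,dx\,dt$, we have
\[
\ip{w(t_*)}\phi=\ip ph+\cQ(\Phi,w).
\]
\end{lemma}

\begin{proof}
The difference $w$ solves $(\partial_t+\nu A+B_u)w=-B[w,w]$. Pairing with $\Psi$ and with $\Xi$ and integrating in time gives
\[
\ip{w(t_*)}\phi=\ip{w(0)}{\Psi(0)}+\cQ(\Psi,w),\qquad
\ip wU_T=\ip{w(0)}{\Xi(0)}+\cQ(\Xi,w).
\]
Subtract, and use $\ip wU_T=\ip ph$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bias}(a)]
Take $\vartheta=\fit$ and $t_*=t_{\min}/2$. By \eqref{fiteq}, $p=\tau_NA^\alpha\vartheta$, so $\|p\|_{s-2\alpha}\lesssim\Lambda^{-\alpha-1}$. On the other hand $p=\I_\vartheta^*w$, so $\|p\|_{s+2}\lesssim\|\vartheta-\theta_0\|_s=o(1)$. Interpolation gives
\begin{equation}\label{pbound}
\|p\|_{s+2-2c}=o(\Lambda^{-c}),\qquad0\le c<\alpha+1 .
\end{equation}
By Proposition \ref{fb}(iii) and \eqref{pbound} with $c=q$,
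\[
|\ip ph|\lesssim\|p\|_{-m-1}=o(\Lambda^{-q}).
\]
By H\"older's inequality, \eqref{wp}, and \eqref{pbound} with $c=(s+2)/2$ and $c=(s+1)/2$,
\[
|\cQ(\Phi,w)|\lesssim\int t^\beta\|w\|_0^2dt\lesssim\|p\|_0^{2\beta}\|p\|_1^{2-2\beta}=o(\Lambda^{-s-1-\beta})=o(\Lambda^{-q}).
\]
Taking the supremum over $\phi$ in Lemma \ref{identity}, we get $\|w(t_*)\|_{-s-4}=o(\Lambda^{-q})$. Finally, $\|w\|_\CC\lesssim\|w(t_*)\|_{-s-4}$ by Propositions \ref{flow} and \ref{smoothing}.
\end{proof}

\subsection{Proof of Theorem \ref{bias}(b)}\label{sec:lower}

We construct initial conditions with large bias near any smooth state. It is convenient to choose the centring first and the truth afterwards.

\begin{proposition}\label{hump}
Let $\theta_*\in H^\infty$. For all large $N$ there are $n\in\{N,2N\}$ and $\theta_0,\vartheta\in H^s$, both tending to $\theta_*$ in $H^s$, such that
\[
\Gamma(\vartheta;\theta_0)+\tau_nA^\alpha\vartheta=0,\qquad\|u_\vartheta-u_{\theta_0}\|_\CC\gtrsim(\log N)^{-3}\Lambda^{-q}.
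\]
\end{proposition}

\begin{proof}
We use the construction of Section \ref{sec:upper} with $\bar\theta=\theta_*$ and $t_*=t_{\min}$. Let $h_*$ be the value of $h$ at $\vartheta=\theta_*$. Take $k\in H^\infty\setminus\{0\}$, and let $\phi$ be a nonzero multiple of $\I_{\theta_*}k(t_*)$, which is nonzero by Proposition \ref{forecast}(iii). At $\vartheta=\theta_*$ we then have $\ip{\Psi(0)}k\ne0$, so $h_*\ne0$.

\emph{Step 1: reduction.} Let $\epsilon=1/\log N$. Let $y$ be a combination of eigenfunctions with eigenvalues $\asymp\Lambda$, to be chosen below, such that $\|y\|_s\asymp\epsilon$. Put
\[
\vartheta=\theta_*+y,\qquad z=2\nu T\tau_NA^{\alpha+1}y .
\]
Then $\|z\|_a\asymp\|y\|_a\asymp\epsilon\Lambda^{(a-s)/2}$ for each $a$, and $h\to h_*$ in $H^s$. For $n\in\{N,2N\}$ let $c=\tau_n/\tau_N\in\{1,2^{2\gamma-1}\}$, and set
\[
p=\tau_nA^\alpha\vartheta=c(2\nu TA)^{-1}z+\tau_nA^\alpha\theta_* .
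\]
Since $\|p\|_{s+2}\to0$, the implicit function theorem and Theorem \ref{info} provide $\theta_0$, tending to $\theta_*$ in $H^s$, with $\I_\vartheta^*(u_{\theta_0}-u_\vartheta)=p$. This is the required equation.

As $s+3<2q<2\alpha+2$, the term $\tau_nA^\alpha\theta_*$ is negligible in the norms below, and $\|p\|_{1-j}^2\asymp\epsilon^2\Lambda^{-s-1-j}$ for $j=0,1,2$. So \eqref{wp} and H\"older's inequality give
\begin{equation}\label{wsize}
\int t^d\big(\|w\|_0^2+\|S_tz\|_0^2\big)dt\lesssim\epsilon^2\Lambda^{-s-1-d},\qquad0\le d\le\lfloor\beta\rfloor+1 .
\end{equation}
The operator $H^1\to L^2H^0$ in \eqref{wp} converges in norm to $\I_{\theta_*}\cI_{\theta_*}^{-1}$. By Proposition \ref{linear}(iii) and Theorem \ref{info}, this limit differs from $2\nu TSA$ by a compact operator. Since $p/\|p\|_1\to0$ weakly in $H^1$, we get $\|w-cSz\|_{L^2H^0}=o(\|p\|_1)$. Interpolating with \eqref{wsize},
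\begin{equation}\label{wapprox}
\int t^\beta\|w-cS_tz\|_0^2dt=o(\epsilon^2\Lambda^{-q}).
\end{equation}

Let $\iota=0$ if $s>1$ and $\iota=1$ if $s<1$. We shall find $y$, a field $\Phi_1$ and $\beta'\in(\beta,\lfloor\beta\rfloor+1]$, none depending on $n$, such that
\begin{equation}\label{goal}
\|\nabla\Phi_1(t)\|_\infty\lesssim\epsilon^\iota t^\beta,\qquad
\|\nabla(\Phi-\Phi_1)(t)\|_\infty\lesssim t^{\beta'},\qquad
|\cQ(\Phi_1,Sz)|\gtrsim\epsilon^{2+\iota}\Lambda^{-q}.
\end{equation}
Given this, Lemma \ref{identity}, \eqref{wsize} and \eqref{wapprox} imply
\[
c^{-1}\ip{w(t_*)}\phi=\tau_N\ip{A^\alpha\vartheta}h+(c+o(1))\,\cQ(\Phi_1,Sz).
\]
The first term on the right is the same for both values of $c$. Subtracting the two identities shows that, for at least one value, $\|w\|_\CC\gtrsim|\ip{w(t_*)}\phi|\gtrsim\epsilon^3\Lambda^{-q}$. This proves the proposition.

To verify \eqref{goal}, write $\nabla^\perp=(-\partial_2,\partial_1)$, $k^\perp=(-k_2,k_1)$ and $k\wedge l=k^\perp\cdot l$. For fields $v=\nabla^\perp\psi$ and $z=\nabla^\perp\zeta$, integration by parts gives
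\begin{equation}\label{triad}
\int_\Omega\nabla v:z\otimes z=\int_\Omega\psi\,\nabla^\perp\zeta\cdot\nabla\Delta\zeta
=8\pi^4\sum_{j+k+l=0}(k\wedge l)(|l|^2-|k|^2)\hat\psi_j\hat\zeta_k\hat\zeta_l .
\end{equation}
Put $K=\Lambda^{1/2}$.

\emph{Step 2: the case $s>1$.} Take $\Phi_1=th/T$. The first two bounds in \eqref{goal} follow from Proposition \ref{fb}(i) and (iv). Write $h=\nabla^\perp\psi$ and $h_*=\nabla^\perp\psi^*$, and fix $j\ne0$ with $\hat\psi_j^*\ne0$. Let $k=\lceil K\rceil(j+j^\perp)$ and $l=-j-k$. Choose $y$ so that $\hat\zeta$ is supported on $\{\pm k,\pm l\}$, has modulus $\epsilon K^{-s-1}$ there, and satisfies $\hat\psi_j^*\hat\zeta_k\hat\zeta_l>0$.

Both $|k\wedge l|$ and $||l|^2-|k|^2|$ are of order $K$, and
\[
\int_0^{\bar T}te^{-4\pi^2\nu(|k|^2+|l|^2)t}dt\asymp K^{-4}.
\]
By \eqref{triad}, the modes $\pm j$ of $\psi$ therefore contribute a term of exact order $\epsilon^2K^{-2s-4}=\epsilon^2\Lambda^{-q}$ to $\cQ(\Phi_1,Sz)$. The only other modes that contribute are $\pm(l-k)$. Their contribution is of smaller order, because $\hat\psi_{l-k}\to0$. This proves \eqref{goal}.

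\emph{Step 3: the case $s<1$, the field $\Phi_1$.} Fix $x_0$ with $\mathbf e=h_*(x_0)\ne0$. Let $g\in C_c^\infty(\R^2\setminus\{0\})$ be nonzero and Hermitian, that is, $g(-k)=\overline{g(k)}$. Take
\[
y=\nabla^\perp\sum_{k\in\mathbb Z^2}\epsilon K^{-2-s}g(k/K)e^{2\pi ik\cdot(x-x_0)} .
\]
Then $\|y\|_s\asymp\epsilon$. By Poisson summation, for some $c_0>0$,
\[
|\nabla S_ty(x)|\lesssim K^{2-s}e^{-c_0K^2t}(1+K|x-x_0|)^{-10}.
\]
By Proposition \ref{fb}(i), $U$ is bounded in $E^{s+1}$. Hence $\mathbf e_N=h(x_0)\to\mathbf e$, and \eqref{E} and the Sobolev embedding give $|U(t,x)-\mathbf e_N|\lesssim t^{s/4}+|x-x_0|^{s/2}$. On $[0,t_1]$, these two pointwise bounds and \eqref{mult} give
\[
\|((U-\mathbf e_N)\cdot\nabla)Sy\|_{L^2H^0}\lesssim K^{-3s/2},\qquad
\|((U-\mathbf e_N)\cdot\nabla)Sy\|_{L^2H^{s+1}}\lesssim K .
\]
By interpolation this field is bounded in $L^2H^{s+d}$, where $d=s/(2+3s)$. Note that $s+d<m$. Let $F$ and $G$ be the sources in Proposition \ref{fb}. By part (ii) of that proposition, $F+(\mathbf e_N\cdot\nabla)Sy$ and $AG$ are bounded in $L^2H^{s+d}$. Now set
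\[
v=(2\nu TA)^{-1}(\mathbf e_N\cdot\nabla)y,\qquad\Phi_1=tS_tv,\qquad U_1=T(1-2\nu tA)S_tv .
\]
The pair $(U_1,\Phi_1)$ solves the system \eqref{system} with sources $-(\mathbf e_N\cdot\nabla)Sy$ and $0$. Lemma \ref{heatfb}, applied to $(U-U_1,\Phi-\Phi_1)$, shows that $\Phi-\Phi_1$ is bounded in $L^\infty H^{s+3+d}$.

Since $\|v\|_{s+1}\lesssim\epsilon$, we have $\|\Phi_1(t)\|_{s+1}\lesssim\epsilon t$ and $\|\Phi_1(t)\|_{s+3}\lesssim\epsilon$. Also $\|\Phi(t)\|_{s+1}\lesssim t$. Inequality \eqref{agmon} now gives the first two bounds in \eqref{goal}, with
\[
\beta'=\frac{s+1+d}{2+d}\in(\beta,1).
\]

\emph{Step 4: the case $s<1$, the cubic form.} Insert $S_tv$ and $S_tz$ in \eqref{triad} and integrate against $t\,dt$. The resulting symbol is homogeneous of degree $-1$, apart from the factors $(4\pi^2|k/K|^2)^{\alpha+1}$ and $(4\pi^2|l/K|^2)^{\alpha+1}$ that come from $z$. Symmetrising and passing to the limit in the Riemann sum, we obtain
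\[
\epsilon^{-3}K^{3s+3}\cQ(\Phi_1,Sz)\to C\iint_{\R^2\times\R^2}\mathfrak m(j,k,l)\,g(j)g(k)g(l)\,dj\,dk,\qquad l=-j-k .
\]
Here $C$ is a nonzero complex constant, and
\[
\mathfrak m(j,k,l)=\frac{(j\wedge k)\,(|j||k||l|)^{2\alpha+2}}{(|j|^2+|k|^2+|l|^2)^2}\sum_{\rm cyclic}\frac{(\mathbf e\cdot j)(|l|^2-|k|^2)}{|j|^{2\alpha+4}}
\]
is symmetric in $(j,k,l)$.

This symbol is not identically zero. To see this, fix $j_0$ and $k$ such that $\mathbf e\cdot j_0$, $j_0\cdot k$ and $j_0\wedge k$ are nonzero, and let $j=\eta j_0$ with $\eta\downarrow0$. The displayed term of the cyclic sum has exact order $\eta^{-2\alpha-2}$, while the other two stay bounded. So the symmetric trilinear form with kernel $\mathfrak m$ is nonzero on $C_c^\infty(\R^2\setminus\{0\})$. Hermitian functions span this space over $\mathbb C$, so the form is nonzero on them. By polarisation, the integral is nonzero for some Hermitian $g$. Since $K^{3s+3}=\Lambda^q$, this choice of $g$ completes \eqref{goal}.
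\end{proof}

\begin{proof}[Proof of Theorem \ref{bias}(b)]
Let $\mathcal O$ be the open $\eta'$-ball around $\bar\theta$ from Proposition \ref{fitprop}. For $L\in\mathbb N$, the set
\[
\mathcal F_L=\Big\{\theta_0\in\mathcal O:\ \sup_{N\ge N_0}(\log N)^4N^{q/\kappa}\|u_{\fit}-u_{\theta_0}\|_\CC\le L\Big\}
\]
is closed in $\mathcal O$. Apply Proposition \ref{hump} at a smooth $\theta_*\in\mathcal O$. For large $N$, uniqueness identifies $\vartheta$ with the centring $\theta_n^\circ$ associated with $\theta_0$, so $\theta_0\notin\mathcal F_L$. Thus no smooth field is an interior point of $\mathcal F_L$, and $\mathcal F_L$ is nowhere dense. Countably many balls $\mathcal O$ cover $H^s$, so the exceptional set is meagre.
\end{proof}

\subsection{Proofs of Theorem \ref{main}(b), (c) and Corollary \ref{bands}}

\begin{proof}[Proof of Theorem \ref{main}(b), (c)]
The function $q$ is continuous and strictly increasing, $q(s_*)=\kappa/2$, and $\max(\kappa/2,q(0))<\alpha+1$. In case (b) we can therefore choose $s'\in(0,s]\setminus\{1\}$ with $\kappa/2\le q(s')<\alpha+1$. Theorem \ref{bias}(a) gives $\sqrt N\|u_{\fit}-u_{\theta_0}\|_\CC\to0$, and \eqref{fitlimit} yields \eqref{centre}.

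If $s<s_*$ and $s\ne1$, then $q(s)<\kappa/2$. By Theorem \ref{bias}(b), $\sqrt N\|u_{\fit}-u_{\theta_0}\|_\CC$ is unbounded for $\theta_0$ in a residual set. Now (c) follows from \eqref{fitlimit}. If $s=1<s_*$, use this conclusion for some $s'\in(1,s_*)$ and the density of $H^{s'}$ in $H^1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bands}]
By Theorem \ref{info} and Proposition \ref{forecast}(iii), $\mu$ is not a point mass. The norm of a nonzero centred Gaussian variable in a separable Banach space has a distribution function that is continuous, and strictly increasing on $[0,\infty)$; see Section 2.6 of \citet{KN} and Chapter 2 of \citet{GN}. Hence \eqref{shape} implies that $\sqrt NR_N$ converges in probability to the positive $(1-\varsigma)$-quantile of $\|\cdot\|_\CC$ under $\mu$. The coverage probability is $P_{\theta_0}(\sqrt N\|u_{\mean}-u_{\theta_0}\|_\CC\le\sqrt NR_N)$, so its behaviour follows from Theorem \ref{main}(b) and (c). Finally, $s_*\le0$ if and only if $\kappa\le3$.
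\end{proof}

\section{The periodic 2D Navier--Stokes equations with rough data}\label{sec:NS}

For $\theta\in H^0$, equation \eqref{NS} has a unique solution in $E^0$, and $\|u_\theta\|_{L^\infty H^0}+\|u_\theta\|_{L^2H^1}\lesssim1+\|\theta\|_0$; see \citet{CF}. Here and in Section \ref{sec:linear}, energy estimates are performed on Galerkin approximations and passed to the limit. This section uses only Propositions \ref{linear} and \ref{smoothing}.

\subsection{Regularity of the solution map}

\begin{proposition}\label{flow}
Let $s>0$. The map $\theta\mapsto u_\theta$ is smooth from $H^s$ to $W^s$, with derivative $\I_\theta$. This map and its derivatives are bounded on bounded sets. Moreover
\begin{equation}\label{difference}
u_\theta-u_{\theta'}=\J_{(u_\theta+u_{\theta'})/2}(\theta-\theta').
\end{equation}
For all $t_0>0$ and $a\in\R$, the map is Lipschitz from bounded subsets of $H^s$ into $C([t_0,\bar T],H^a)$.
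\end{proposition}

\begin{proof}
For $0<s<1$, the Sobolev embeddings $H^s\subset L^{2/(1-s)}$ and $H^{1-s}\subset L^{2/s}$ give $\|B[u,u]\|_{s-1}\lesssim\|u\|_s\|u\|_1$. Hence
\[
\frac d{dt}\|u\|_s^2+\nu\|u\|_{s+1}^2\lesssim1+\|u\|_1^2\|u\|_s^2,
\]
and Gr\"onwall's inequality bounds $u=u_\theta$ in $E^s$. For larger $s$, note that $u$ solves \eqref{forward} with coefficient $u/2$ and source $f$. By Proposition \ref{linear}(i), a bound in $E^a$ with $a>0$ then implies one in $E^{\min(a+1,s)}$, and we iterate. Next,
\[
(\partial_t+\nu A)(tu)=u+tf-tB[u,u],\qquad\|tB[u,u]\|_{s+1}\lesssim\|u\|_{s+1}\|tu\|_{s+2},
\]
by \eqref{tame}. The energy estimate in $H^{s+2}$ bounds $u$ in $W^s$.

The map $v\mapsto(v(0),\partial_tv+\nu Av+B[v,v])$ is a continuous quadratic polynomial from $W^s$ to the data space of Proposition \ref{linear}(v). Its derivative is invertible, with inverse bounded on bounded sets. The inverse function theorem gives smoothness and the bounds on the derivatives. Identity \eqref{difference} follows from $B[u,u]-B[u',u']=B_{(u+u')/2}(u-u')$.

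Restarting the $W^s$ estimate at positive times gains two derivatives each time. So $u_\theta$ is bounded in every $C([t_0,\bar T],H^a)$. The Lipschitz property then follows from \eqref{difference} and Proposition \ref{smoothing}.
\end{proof}

\subsection{Linearisation at positive times}

\begin{proposition}\label{forecast}
Let $\theta_0\in H^s$, $s>0$.
\begin{enumerate}
\item[(i)] For all $\theta\in H^0$, $\|u_\theta\|_\CC\lesssim1+\|\theta\|_0^2$.
\item[(ii)] The operator $\I_{\theta_0}:H^{-2-s}\to\CC$ is bounded. If $\theta$ and $\theta'$ are within distance $\eta\le1$ of $\theta_0$ in $H^s$, then
\[
\|u_\theta-u_{\theta'}-\I_{\theta_0}(\theta-\theta')\|_\CC\lesssim\eta\|\theta-\theta'\|_{-2-s}.
\]
\item[(iii)] If $k\in H^s\setminus\{0\}$, then $\I_{\theta_0}k(t)\ne0$ for all $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $t_0=t_{\min}/2$. The energy bound provides a time in $(0,t_0)$ at which $\|u_\theta\|_1\lesssim1+\|\theta\|_0$. Since $\ip{B[u,u]}{Au}=0$ on the torus, this bound persists up to time $\bar T$. We have $\|B[u,u]\|_{-1/2}\lesssim\|u\|_1^2$, and $S_t:H^{-1/2}\to H^{5/4}$ has norm $O(t^{-7/8})$. Duhamel's formula from time $t_0$ gives $\|u_\theta(t)\|_{5/4}\lesssim1+\|\theta\|_0^2$ for $t\ge t_{\min}$.

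(ii) Factor $\J_u:H^{-2-s}\to\CC$ through the value of the solution at time $t_0$. By Proposition \ref{linear}(iii), the first factor is bounded on $H^{-2-s}$ and is Lipschitz in $u\in L^2H^{s+1}$. By Proposition \ref{smoothing}, the second is bounded from $H^{-2-s}$ to $\CC$ and is Lipschitz in $u\in L^2([t_0,\bar T],H^c)$ for some $c$. By Proposition \ref{flow}, $(u_\theta+u_{\theta'})/2-u_{\theta_0}$ is $O(\eta)$ in both norms. Now use \eqref{difference}.

(iii) The field $U=\I_{\theta_0}k$ is nonzero at small positive times, by continuity. On a compact interval of positive times it lies in $E^1$ and satisfies $\|\partial_tU+\nu AU\|_0\le C\|U\|_1$. By the backward uniqueness theorem of \citet{BT}, such a field cannot vanish at the final time unless it vanishes identically.
\end{proof}

\section{Linear parabolic estimates}\label{sec:linear}

\subsection{Equations with rough coefficients}

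For a divergence-free field $u$, put
\[
B_uU=B[u,U]+B[U,u]=P\operatorname{div}(u\otimes U+U\otimes u),\qquad B_u^*\Phi=-P[(\nabla\Phi+\nabla\Phi^T)u].
\]
We consider the problems
\begin{align}
\partial_tU+\nu AU+B_uU&=F,&U(0)&=h,\label{forward}\\
-\partial_t\Phi+\nu A\Phi+B_u^*\Phi&=F,&\Phi(\bar T)&=h .\label{backward}
\end{align}
Let $\J_uh$ be the solution of \eqref{forward} with $F=0$, so that $\I_\theta=\J_{u_\theta}$.

\begin{proposition}\label{linear}
Let $s>0$ and $u\in L^2H^{s+1}$.
\begin{enumerate}
\item[(i)] For $|a|\le s+1$, problem \eqref{forward} is well posed from $H^a\times L^2H^{a-1}$ to $E^a$.
\item[(ii)] For $-s\le a\le s+2$, the same holds for \eqref{backward}.
\item[(iii)] For $-s-2\le a\le s$, the operators $\J_u:H^a\to C([0,\bar T],H^a)\cap L^2H^{a+1}$ and $\J_u^*:L^2H^{a+1}\to H^{a+2}$ are bounded. The operators $\J_u-S:H^a\to L^2H^{a+1}$ and $\J_u^*-S^*:L^2H^{a+1}\to H^{a+2}$ are compact.
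\item[(iv)] For integers $0\le j\le s+1$, $\int t^j\|\J_uh(t)\|_0^2dt\lesssim\|h\|_{-1-j}^2$.
\item[(v)] If $u\in W^s$, then \eqref{forward} is well posed from $H^s\times\{F\in L^2H^{s-1}:tF\in L^2H^{s+1}\}$ to $W^s$.
\end{enumerate}
In operator norm, the solution operators are smooth functions of $u\in L^2H^{s+1}$, or of $u\in W^s$ in (v). They and their derivatives are bounded on bounded sets. The bounds in (i)--(iii), with the solution measured in $L^\infty H^a\cap L^2H^{a+1}$, hold uniformly over subintervals of $[0,\bar T]$.
\end{proposition}

\begin{proof}
By \eqref{mult},
\[
\|B_uU\|_{a-1}\lesssim\|u\|_{s+1}\|U\|_a\quad(|a|\le s+1),\qquad
\|B_u^*\Phi\|_{a-1}\lesssim\|u\|_{s+1}\|\Phi\|_a\quad(|a-1|\le s+1).
\]
The first bound gives
\[
\frac d{dt}\|U\|_a^2+\nu\|U\|_{a+1}^2\lesssim\|u\|_{s+1}^2\|U\|_a^2+\|F\|_{a-1}^2 .
\]
Gr\"onwall's inequality and the equation prove (i), and (ii) is proved in the same way. For (v), \eqref{tame} gives
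\[
\|tB_uU\|_{s+1}\lesssim\|u\|_{s+1}\|tU\|_{s+2}+\|tu\|_{s+2}\|U\|_{s+1}.
\]
We apply the energy estimate in $H^{s+2}$ to $(\partial_t+\nu A)(tU)=U+tF-tB_uU$. In each case the solution operator is the inverse of an isomorphism that depends affinely and continuously on $u$. This gives the smooth dependence.

The field $\J_u^*F$ is the value at time zero of the backward solution on $[0,T]$ with source $F/T$ and terminal value zero. So (ii) with index $a+2$ bounds $\J_u^*$. By duality, (ii) with index $-a$ bounds $\J_u$. If $u$ is smooth, then $(\J_u-S)h$ solves the heat equation with zero initial value and source $-B_u\J_uh\in L^2H^a$. Thus $\J_u-S$ maps $H^a$ boundedly into $E^{a+1}$, which embeds compactly in $L^2H^{a+1}$ by the Aubin--Lions lemma. For general $u$, compactness follows by approximation in operator norm. Duality gives the compactness of $\J_u^*-S^*$, and (iii) is proved.

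Finally, for $U=\J_uh$, (iii) gives $\int_{t}^{\bar T}\|U\|_{a+1}^2\lesssim\|U(t)\|_a^2$. Multiplying by $t^{i-1}$ and integrating yields
\[
\int t^i\|U\|_{a+1}^2dt\lesssim\int t^{i-1}\|U\|_a^2dt\qquad(i\ge1).
\]
Apply this $j$ times, starting from $a=-1$ and $i=j$, and then use (iii) with $a=-1-j$. This proves (iv).
\end{proof}

\begin{proposition}\label{smoothing}
Let $0\le t_0<t_0'<\bar T$, let $a,a'\in\R$, and put $c=|a|+|a'|+3$. For solutions of \eqref{forward} on $[t_0,\bar T]$ with $F=0$, the map $U(t_0)\mapsto U$ is bounded from $H^a$ to $C([t_0',\bar T],H^{a'})$. It is a bounded Lipschitz function of $u$ on bounded subsets of $L^2([t_0,\bar T],H^c)$.
\end{proposition}

\begin{proof}
Let $\chi(t)$ be a smooth cutoff that vanishes at $t_0$ and equals one shortly afterwards. Then $\chi U$ solves \eqref{forward} with zero initial value and source $\chi'U\in L^2H^{a+1}$. By Proposition \ref{linear}(i), it lies in $E^{a+2}$. Iterate finitely many times. Each step applies a solution operator that is bounded and Lipschitz in $u$.
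\end{proof}

\subsection{A forward-backward system}\label{sec:fb}

In this subsection time runs over a fixed interval $[0,t_1]$. We consider
\begin{equation}\label{system}
\partial_tU+\nu AU=F,\qquad-\partial_t\Phi+\nu A\Phi=G-U/T,\qquad\Phi(0)=0,
\end{equation}
and write $h=U(0)$. The condition $\Phi(0)=0$ forces $h$ to be as regular as the sources allow.

\begin{lemma}\label{heatfb}
Let $(U,\Phi)\in E^{a_0}\times E^{a_0+2}$ solve \eqref{system}, for some $a_0$. Then
\begin{equation}\label{hformula}
h=S_{t_1}\big(U(t_1)+2\nu TA\Phi(t_1)\big)+\int_0^{t_1}S_t\big(2\nu TAG(t)-F(t)\big)dt,
\end{equation}
and for every $a$,
\[
\|U\|_{E^a}+\|\Phi\|_{E^{a+2}}\lesssim\|F\|_{L^2H^{a-1}}+\|G\|_{L^2H^{a+1}}+\|U(t_1)\|_a+\|\Phi(t_1)\|_{a+2}.
\]
\end{lemma}

\begin{proof}
The field $U+2\nu TA\Phi$ equals $h$ at time zero and satisfies
\[
(-\partial_t+\nu A)(U+2\nu TA\Phi)=2\nu TAG-F .
\]
Duhamel's formula gives \eqref{hformula}, and the energy estimate for this backward heat equation bounds $\|h\|_a$. Now apply the energy estimate first to $U$ and then to $\Phi$.
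\end{proof}

\begin{proposition}\label{fb}
Let $s>0$, $s\ne1$, and let $\beta,m$ be as in \eqref{beta}. Let $\vartheta\in H^s$ and $u=u_\vartheta$. Suppose that $(U,\Phi)$ solves \eqref{system} with $F=-B_uU$ and $G=-B_u^*\Phi$. The following hold uniformly when $\|\vartheta\|_s$, $\|U\|_{E^s}$, $\|\Phi\|_{E^{s+2}}$ and $\|\Phi(t_1)\|_{s+4}$ are bounded.
\begin{enumerate}
\item[(i)] $(U,\Phi)$ is bounded in $E^{s+1}\times E^{s+3}$. Moreover $\|\Phi(t)\|_{s+1}\lesssim t$ and $\|\nabla\Phi(t)\|_\infty\lesssim t^\beta$.
\item[(ii)] $F+B[U,S\vartheta]$ and $AG$ are bounded in $L^2H^m$.
\item[(iii)] If $\vartheta\in H^{2\alpha}$, then $|\ip{A^\alpha\vartheta}h|\lesssim\|A^\alpha\vartheta\|_{-m-1}$.
\item[(iv)] If $s>1$, then $\|\nabla\Phi(t)-t\nabla h/T\|_\infty\lesssim t^{\beta'}$ for some $\beta'\in(1,2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Propositions \ref{flow} and \ref{smoothing}, $u$ is bounded in $W^s$, and $U(t_1)$ is bounded in every Sobolev space.

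(i) Let $\eta=\min(s,1)/2$. Suppose that $(U,\Phi)$ is bounded in $E^a\times E^{a+2}$ for some $a\in[s,s+1)$. Put $a'=\min(a+\eta,s+1)$ and $d=a'-s$, so that $0<d\le1$ and $d<a$. By \eqref{tame},
\begin{align*}
\|F\|_{a'-1}&\lesssim\|u\|_\infty\|U\|_{a+\eta}+\|U\|_\infty\|u\|_{s+d},\\
\|G\|_{a'+1}&\lesssim\|u\|_\infty\|\Phi\|_{a+2+\eta}+\|\nabla\Phi\|_\infty\|u\|_{s+1+d}.
\end{align*}
By the Sobolev embedding and \eqref{E}, $\|u\|_\infty\lesssim\|u\|_{s+1-\eta}$ is bounded in $L_t^{2/(1-\eta)}$, and $\|U\|_\infty\lesssim\|U\|_{a+1-d}$ is bounded in $L_t^{2/(1-d)}$. So the first three products are bounded in $L_t^2$, by \eqref{E} and H\"older's inequality. For the fourth, $\Phi(0)=0$ and \eqref{E} give
\[
\|\nabla\Phi(t)\|_\infty\lesssim\|\Phi(t)\|_{a+2-d}\lesssim t^{d/2},
\]
and we use \eqref{W}. Lemma \ref{heatfb} now bounds $(U,\Phi)$ in $E^{a'}\times E^{a'+2}$. After finitely many steps we reach $a'=s+1$.

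It follows that $\|\Phi(t)\|_{s+2}\lesssim t^{1/2}$. By \eqref{W}, $\|G\|_{s+1}\lesssim\|u\|_{s+1}\|\Phi\|_{s+2}\lesssim1$. So $\partial_t\Phi=\nu A\Phi-G+U/T$ is bounded in $H^{s+1}$, and $\|\Phi(t)\|_{s+1}\lesssim t$. If $s>1$, this gives $\|\nabla\Phi(t)\|_\infty\lesssim t$. If $s<1$, \eqref{agmon} gives $\|\nabla\Phi\|_\infty\lesssim\|\Phi\|_{s+1}^\beta\|\Phi\|_{s+3}^{1-\beta}\lesssim t^\beta$.

(ii) For scalar or tensor fields $v,v'$ that are bounded in $L^\infty H^s\cap L^2H^{s+1}$,
\begin{equation}\label{product}
\big\|\,\|v\|_\infty\|v'\|_m\big\|_{L_t^2}\lesssim1,\qquad\text{and hence}\qquad\|vv'\|_{L^2H^m}\lesssim1 .
\end{equation}
This is immediate if $s>1$. If $s<1$, it follows from $\|v\|_\infty\lesssim\|v\|_s^s\|v\|_{s+1}^{1-s}$ and $\|v'\|_{2s}\le\|v'\|_s^{1-s}\|v'\|_{s+1}^s$. By (i), we may apply \eqref{product} to $u$, $\nabla U$ and $A^{3/2}\Phi$. Together with \eqref{W}, this shows that
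\[
\|G\|_{m+2}\lesssim\|u\|_\infty\|\Phi\|_{m+3}+t^\beta\|u\|_{s+1+2\beta}
\]
is bounded in $L_t^2$. Next,
\[
F+B[U,S\vartheta]=-B[u,U]-B[U,u-S\vartheta].
\]
The first term on the right is bounded in $L^2H^m$ by \eqref{product}. The same estimate bounds $f-B[u,u]$ in $L^2H^{m-1}$, so $u-S\vartheta$ is bounded in $L^2H^{m+1}$. Since $m\le s+1$, \eqref{mult} and the bound on $U$ in $L^\infty H^{s+1}$ control the second term.

(iii) Let $v=S\vartheta$. By \eqref{hformula} and (ii), $h-\int_0^{t_1}S_tB[U,v]\,dt$ is bounded in $H^{m+1}$. It therefore suffices to estimate
\[
\int_0^{t_1}\ip{(U\cdot\nabla)v}{A^\alpha v}\,dt .
\]
We use the skew-symmetry of transport, as in the commutator estimates of \citet{KP}. If $j+k+l=0$, then $\hat U_j\cdot k=-\hat U_j\cdot l$, since $U$ is divergence-free. Symmetrising in $k$ and $l$, we get
\begin{align*}
|\ip{(U\cdot\nabla)v}{A^\alpha v}|
&\lesssim\sum_{j+k+l=0}|\hat U_j\cdot k|\,\big||l|^{2\alpha}-|k|^{2\alpha}\big|\,|\hat v_k||\hat v_l|\\
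&\lesssim\sum_{j+k+l=0}|j||\hat U_j|\,|\hat v_k|\,|l|^{2\alpha}|\hat v_l|
\lesssim\|(\nabla U)^\#v^\#\|_m\|A^\alpha v\|_{-m}.
\end{align*}
Here $v^\#$ is the function with Fourier coefficients $|\hat v_k|$. It has the same Sobolev norms as $v$, so \eqref{product} bounds $(\nabla U)^\#v^\#$ in $L^2H^m$. Also $\|A^\alpha v\|_{L^2H^{-m}}\lesssim\|A^\alpha\vartheta\|_{-m-1}$. The Cauchy--Schwarz inequality proves (iii).

(iv) The field $\partial_t\Phi-h/T=\nu A\Phi-G+(U-h)/T$ is bounded in $H^{s+1}$. It is $O(t^{1/2})$ in $H^s$, by (i), \eqref{E} and the bound $\|G\|_s\lesssim\|u\|_s\|\Phi\|_{s+2}$. With $d=\min(s-1,1)/2$, it is therefore $O(t^{d/2})$ in $H^{s+1-d}\subset C^1$. Integrating in time gives (iv) with $\beta'=1+d/2$.
\end{proof}

\end{document}
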